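# The Sample Complexity of Minimal I-MAP MCMC for Sparse Gaussian DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal I-MAP MCMC samples orders of $p$ variables and uses conditional independence tests to attach one DAG to each order. If nonzero partial correlations are at least $r$ in magnitude, the DAG of any fixed order is correct after $O(p+r^{-2}\log p)$ observations. We show that this many observations need not suffice for the sampler, even if it mixes perfectly. We consider the BGe score, Fisher tests at levels at most $p^{-3}$, and faithful Gaussian models with polynomially bounded spectrum whose minimal I-MAPs all have bounded indegree. With the level and the sparsity penalty tuned optimally, the stationary distribution needs
$$\Theta\Big(p+\frac{\log p}{r^2}+\sqrt{\frac{p}{r^3}}\Big)$$
observations to concentrate on the true equivalence class. The last term is forced by polyforests of degree three, on which the exact posterior with a logarithmic penalty has already concentrated. It is also forced by well-conditioned models of larger indegree. For an infinite penalty, which gives the sparsest permutation criterion, the last term becomes $p/r$.

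## 1. Introduction

Bayesian structure learning requires a distribution over a very large set of directed acyclic graphs (DAGs). Agrawal, Broderick and Uhler (2018) shrink this set by keeping one DAG per order of the variables, namely the *minimal I-MAP* estimated by conditional independence (CI) tests. They then run a Metropolis chain on orders.

Their guarantee assumes that nonzero partial correlations are at least $r$ in magnitude. It rests on the fact that the tests for one fixed order are all correct once the sample size is of order
$$n_1:=p+r^{-2}\log p .$$
The chain, however, chooses its orders after seeing the data. We ask whether a guarantee at sample size $n_1$ can be extended to the distribution that the chain actually samples.

It cannot, because two effects combine. First, a wrong equivalence class can have $e^{\Omega(1/r)}$ times as many orders as the true one, at the cost of one extra edge. A large sparsity penalty would remove this effect on its own. Second, an order can erase a true edge by placing suitable *irrelevant* variables before it. We show that, for $n_1\lesssim n\lesssim p/r$, a fraction $e^{-O(n^2r^2/p)}$ of orders do so. An order that gains one edge and loses another is invisible to the penalty, and such orders dominate until $n^2r^2/p$ reaches $1/r$.

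This gives a lower bound of order $\sqrt{p/r^3}$ for every penalty and every test level at most $p^{-3}$. We prove a matching upper bound when all minimal I-MAPs have bounded indegree. For example, at $r=p^{-1/2}$ a fixed order needs $O(p\log p)$ observations, the best-tuned sampler needs $\Theta(p^{5/4})$, and the sparsest permutation criterion needs $\Theta(p^{3/2})$. The last comparison confirms, for the sampler, the suggestion of Agrawal et al. that a finite penalty can improve on an infinite one.

Section 2 describes the sampler and earlier work, and Section 3 states the main result. Section 4 gives the lower bounds and compares the sampler with the exact posterior. Section 5 gives the upper bound. Proofs are in the appendices.

## 2. Preliminaries and Related Work

### 2.1 Bayesian Networks and Minimal I-MAPs

The data $D$ form an $n\times p$ matrix $X$ with independent $N(0,\Sigma)$ rows. The distribution is *faithful* to a DAG $G^*$ if the partial correlation $\rho_{ij|S}$ vanishes exactly when $S$ d-separates $i$ and $j$ in $G^*$. We write $[G]$ for the Markov equivalence class of $G$ and $|G|$ for its number of edges.

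An *I-MAP* is a DAG to which the distribution is Markov. For an order $\pi$, the *minimal I-MAP* $G^*_\pi$ contains $i\to j$ when $i$ precedes $j$ and $\rho_{ij|S}\ne0$, where $S$ consists of the other predecessors of $j$. Every I-MAP with topological order $\pi$ contains $G^*_\pi$.

Under faithfulness, every I-MAP is reached from $G^*$ by edge additions and equivalence-preserving edge reversals (Chickering, 2002, Theorem 4). Hence the *excess*
$$e(\pi):=|G^*_\pi|-|G^*|$$
is nonnegative, and it is zero exactly when $G^*_\pi\in[G^*]$.

### 2.2 Minimal I-MAP MCMC

The estimate $\hat G_\pi$ replaces the condition $\rho_{ij|S}\neq0$ by Fisher's test,
$$\sqrt{n-|S|-3}\;|\operatorname{artanh}\hat\rho_{ij|S}|>z_\alpha:=\Phi^{-1}(1-\alpha/2).$$
A DAG has weight $w(G)=\mathbb P(D\mid G)\,e^{-\gamma|G|}$. As in the experiments of Agrawal et al., $\mathbb P(D\mid G)$ is the BGe marginal likelihood, which is constant on equivalence classes (Geiger & Heckerman, 2002; Kuipers et al., 2014). We use its zero-mean form with identity scale matrix and $p+2$ degrees of freedom; see Appendix B.

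The sampler is a Metropolis chain on orders with symmetric proposals and target proportional to $w(\hat G_\pi)$. At stationarity its output therefore has law
$$\nu(G)\;\propto\;w(G)\cdot\#\{\pi:\hat G_\pi=G\}. \tag{1}$$
Because of the second factor, $\nu$ differs from the restricted posterior in Equation (3) of Agrawal et al. We define $\nu$ at $\gamma=\infty$ as a limit. It is then supported on the sparsest of the graphs $\hat G_\pi$.

### 2.3 Earlier Work

It is well known that order-based methods favor DAGs with many linear extensions (Friedman & Koller, 2003; Eaton & Murphy, 2007; Ellis & Wong, 2008). Related counting effects can slow Markov chains inside an equivalence class (Bernstein & Tetali, 2017). The sensitivity of a regression coefficient to the choice of covariates is also classical (Leamer, 1983; Berk et al., 2013). Our contribution is to determine the size of both effects in this setting, and the sample size at which they balance.

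The lower bound $r$ on partial correlations is the strong-faithfulness condition (Kalisch & Bühlmann, 2007; Uhler et al., 2013). Under a local version of it, Gaussian polyforests have minimax sample complexity $\Theta(r^{-2}\log p)$ (Wang et al., 2024; Gao et al., 2025).

Raskutti and Uhler (2018) introduced the sparsest permutation criterion. Solus et al. (2021) proved high-dimensional consistency of a greedy variant that uses small conditioning sets; our lower bounds do not apply to that variant. We know of no earlier matching bounds for the global criterion or for the law (1).

## 3. The Sample Complexity of the Sampler

**Assumptions 3.1.** Fix an integer $d\ge3$ and let $0<r\le1/20$. The class $\mathcal M(p,r,d)$ consists of the covariance matrices $\Sigma$ such that:

- (A1) $N(0,\Sigma)$ is faithful to a DAG $G^*$.
- (A2) Every nonzero partial correlation has magnitude at least $r$.
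- (A3) Every $G^*_\pi$ has maximum indegree at most $d$.
- (A4) $I\preceq\Sigma\preceq p^3I$.

Sparsity conditions on all orders, like (A3), are used by van de Geer and Bühlmann (2013) and Zhou and Chang (2023). Condition (A4) is needed only because the BGe score depends on the units of measurement. Throughout, $p$ is large, constants depend at most on $d$, and $o(1)$ refers to $p\to\infty$, uniformly in the other parameters.

Say that $(\alpha,\gamma)$ *succeeds* at sample size $n$ if $\mathbb E\,\nu([G^*])\ge1/2$ for every $\Sigma\in\mathcal M(p,r,d)$. This requires $n\ge p+2$, since the tests must be defined. Let $N(\gamma)$ be the least $n_0$ such that, for every $n\ge n_0$, some level $\alpha\le p^{-3}$ succeeds with penalty $\gamma$. Define $N_{\rm opt}$ in the same way, with $\gamma\in[0,\infty]$ also chosen freely.

**Theorem 3.2.** *Under Assumptions 3.1,*
$$N_{\rm opt}\asymp p+\frac{\log p}{r^2}+\sqrt{\frac p{r^3}} .$$
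*Moreover, let $\gamma_0=C(\min\{p,1/r\}+\log p)$ for a sufficiently large constant $C$. For all $\gamma\in[\gamma_0,\infty]$,*
$$N(\gamma)\asymp p+\frac{\log p}{r^2}+\frac{\sqrt{p\min\{\gamma,p\}}}{r}.$$

The proof is in Appendix C.8 and combines Theorems 4.1 and 5.1 below. The third term of $N_{\rm opt}$ dominates when $p^{-1}\log^2p\ll r\ll p^{-1/3}$. The level prescribed by Agrawal et al., $\alpha=2(1-\Phi(r\sqrt n/2))$, is at most $p^{-3}$ once $n\ge24r^{-2}\log p$, and it attains the upper bounds.

The approximation theorem of Agrawal et al. concerns an exact posterior over orders, under further assumptions on the prior. Our result limits what can be transferred from that theorem to the implemented sampler.

## 4. Lower Bounds

**Theorem 4.1.** *There are absolute constants $C,c>0$ with the following property. Let $r\le 1/20$, $\alpha\le p^{-3}$ and $n\ge Cn_1$. In each case below there is a $\Sigma\in\mathcal M(p,r,3)$ for which the conclusion holds with probability $1-o(1)$. It does not depend on $\gamma$, and its DAG is a polyforest of maximum degree at most three.*

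1. *If $n\le c\sqrt{p/r^3}$, then $\nu([G^*])\le e^{-c/r}$ for all $\gamma\in[0,\infty]$.*
2. *If $n\le c\sqrt{p\min\{\gamma,p\}}/r$, then $\nu([G^*])\le e^{-\gamma/2}$.*
3. *If $r\ge1/p$, $\gamma\le c/r$ and $n\le e^{c/r}$, then $\nu([G^*])\le e^{-c/r}$.*

*Each conclusion also holds for a $\Sigma$ that satisfies (A1), (A2) and $I\preceq\Sigma\preceq8I$. In parts 1 and 3 its DAG may have indegree of order $1/r$.*

In each case the hypotheses make the bound on $\nu([G^*])$ tend to zero. The well-conditioned version has all partial correlations at most $7/9$ in magnitude. So the additional assumption of Agrawal et al., that partial correlations stay away from $\pm1$, does not remove the lower bound.

The proof, in Appendix C.3, has two ingredients. The first is a small network in which one extra edge frees exponentially many orders.

**Lemma 4.2.** *There is an absolute $c_1>0$ such that, for all sufficiently small $r$, there are two Gaussian models on at most $1/(10r)$ variables with these properties:*

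- *Each is faithful to a DAG $G$, with nonzero partial correlations at least $10r$ in magnitude.*
- *For some DAG $G^+$ obtained by adding one edge to $G$, at least $e^{c_1/r}$ times as many orders have their minimal I-MAP in $[G^+]$ as in $[G]$.*

*The first model is a polytree of maximum degree three, satisfies (A3) with $d=3$, and has spectrum in $[1,r^{-2}]$. The second has spectrum in $[1,8]$.*

The first model is a collider $y_1\to x_1\leftarrow y_2$ followed by a path $x_1\to\dots\to x_L$. It has two topological orders. Once $y_1$ and $y_2$ are joined, an order may start anywhere on the path and grow outward, which gives at least $2^L$ orders.

The second ingredient counts the orders that erase an edge.

**Lemma 4.3.** *Suppose the variables form three independent blocks:*

- *a possibly empty block $\Gamma$ whose nonzero partial correlations are at least $10r$ in magnitude;*
- *a pair $\{a,b\}$ with correlation $10r$;*
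- *a set $W$ of at least $p/2$ mutually independent variables.*

*Let $\alpha\le p^{-3}$, $z_\alpha<4r\sqrt n$ and $Cn_1\le n\le cp/r$. Fix a nonempty set $\mathcal S$ of orders of $\Gamma$. Then the following holds with probability $1-o(1)$. Among the orders $\pi$ whose restriction to $\Gamma$ lies in $\mathcal S$, a fraction at least $\exp(-C_2n^2r^2/p)$ have $\hat G_\pi$ equal to $G^*_\pi$ with the edge between $a$ and $b$ removed. The constants are absolute.*

Heuristically, each variable of $W$ placed before $a$ and $b$ moves their sample partial correlation by about $\pm1/n$. Favoring one sign with probability $\theta$ moves it by about $\theta p/n$ and costs entropy of order $\theta^2p$. Erasing the edge takes $\theta\asymp nr/p$.

The exact posterior does not share the failure in Theorem 4.1.

**Proposition 4.4.** *There are absolute constants $C_1,C$ such that the following holds for the polyforest models of Theorem 4.1. If $r\ge1/p$, $\gamma=C_1\log p$ and $n\ge Cn_1$, then with probability $1-o(1)$ the posterior proportional to $w(G)$ on all DAGs gives $[G^*]$ mass $1-o(1)$.*

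Thus the sampler misses the posterior probability of $[G^*]$ by $1-o(1)$. When $1/r\gg\log p$ and the sampler uses the same prior as this posterior, the error persists up to $n=e^{c/r}$. Below $c\sqrt{p/r^3}$, no change of penalty corrects it.

## 5. A Matching Upper Bound

**Theorem 5.1.** *Let $\Sigma\in\mathcal M(p,r,d)$, $\gamma\in[\gamma_0,\infty]$ and $\alpha=2(1-\Phi(r\sqrt n/2))$. If*
$$n\ge C\big(n_1+\sqrt{p\min\{\gamma,p\}}/r\big),$$
*then $\nu([G^*])\ge1-3/p$ with probability at least $1-9/p$. If $n\ge C(n_1+p/r)$, then with probability at least $1-1/p$ we have $\hat G_\pi=G^*_\pi$ for all orders simultaneously.*

By part 2 of Theorem 4.1 with $\gamma=\infty$, the term $p/r$ in the last statement cannot be reduced. It is the cost of making the fixed-order guarantee uniform over orders.

The proof, in Appendix C.7, shows that both effects of Section 4 are as large as they can be. For the counting effect we need two lemmas.

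**Lemma 5.2.** *Under (A1)–(A3), every connected component of $G^*$ has at most $\kappa:=\min\{p,15d/r\}$ vertices.*

**Lemma 5.3.** *Assume (A1)–(A3), and let $N_e$ be the number of orders with excess $e$.*

1. *If $e(\pi)\ge1$, some DAG equivalent to $G^*_\pi$ has a topological order $\pi'$ with $e(\pi')<e(\pi)$.*
2. *For all $e$, we have $N_e\le\big(2p^3\,2^{(d+2)\kappa}\big)^eN_0$.*

So each extra edge gains at most $O(1/r+\log p)$ in entropy, which matches Lemma 4.2.

## 6. Concluding Remarks

Under Assumptions 3.1, we have determined how many observations the stationary distribution of minimal I-MAP MCMC needs. Small penalties can require exponentially many, and an infinite penalty adds a term $p/r$. A penalty of order $\min\{p,1/r\}+\log p$ is optimal up to constants.

Three questions remain. We have not treated levels above $p^{-3}$, a range that includes levels at which a fixed order typically contains false edges. Our upper bound relies on (A3), and we do not know the rate when only $G^*$ has bounded indegree. Finally, the upper bound describes the chain at stationarity and does not bound its mixing time.

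## A. CI Testing for Gaussian Data

In the appendices we assume (A4) and $n\ge Cn_1$ with $C$ large, except in Appendix C.8. Statements about tests alone do not need (A4).

**Concentration.** The singular values of an $n\times y$ standard Gaussian matrix lie within $\sqrt y+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Put $R=I+X^\top X$ and
$$\delta_y=C_0\sqrt{\min\{y\log p,\,p\}/n}\le1/20,$$
where $C_0$ is a large absolute constant. Let $\mathcal E$ be the event that
$$(1-\delta_{|Y|})\Sigma_Y\preceq X_Y^\top X_Y/n\preceq R_Y/n\preceq(1+\delta_{|Y|})\Sigma_Y\quad\text{for all nonempty }Y\subseteq[p].$$
Let $\mathcal E_0$ be the same event for $Y=[p]$ alone. Taking $t^2=p$ gives $\mathbb P(\mathcal E_0^c)\le2e^{-p/2}$. A union bound with $t^2=8|Y|\log p$ then gives $\mathbb P(\mathcal E^c)\le1/p$.

**The test statistic.** Write $\psi=\rho/\sqrt{1-\rho^2}=\sinh(\operatorname{artanh}\rho)$, define $\hat\psi$ likewise, and put $\tau=z_\alpha/\sqrt n$. Fisher's test rejects when $|\hat\psi|$ exceeds a cutoff lying in $[\tau,\sinh(1.1\tau)]$.

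Fix a triple $(i,j,S)$. Let $\zeta\in\mathbb R^n$ be the standardized population residual of $X_i$ given $X_S$. Let $\varepsilon$ be that of $X_j$ given $X_{S\cup i}$. Let $Z$ be a population whitening of $X_{S\cup i}$ with first column $\zeta$, and put $A=Z^\top Z/n$.

Modulo the span of $X_S$, the column $X_j$ is proportional to $\psi\zeta+\varepsilon$. Least squares therefore gives
$$\hat\psi=\lambda(\psi+\Delta),\qquad \Delta=e_1^\top A^{-1}Z^\top\varepsilon/n. \tag{2}$$
Here $\lambda$ is the distance from $\zeta$ to the span of $X_S$, divided by the distance from $\varepsilon$ to the span of $Z$. On $\mathcal E_0$ we have $\lambda\in[0.9,1.1]$ and $\|A-I\|\le\delta_p$. Given $Z$, the vector $\varepsilon$ is standard Gaussian, so
$$\mathbb P(|\Delta|>r\mid Z)\le2e^{-nr^2/4}\quad\text{whenever }\|A-I\|\le\delta_p. \tag{3}$$

**Lemma A.1.** *Let $\alpha\le p^{-3}$.*

1. *If $\rho_{ij|S}=0$, the test rejects with probability at most $2p^{-5/2}$, even conditionally on $X_{S\cup i}$.*
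2. *If $\tau<4r$ and $|\rho_{ij|S}|\ge10r$, the test accepts with probability at most $p^{-3}$.*

*Proof.* In the first case, $\hat\rho$ is conditionally distributed as one coordinate of a uniform unit vector in dimension $n-|S|\ge0.95n$. Hence $\mathbb P(|\hat\rho|>x)\le2e^{-0.95nx^2/2}$. For large $p$ we have $z_\alpha^2\ge5.5\log p$, so rejection requires $\hat\rho^2\ge5.4\log p/n$.

In the second case the cutoff is at most $5r$. By (2), acceptance on $\mathcal E_0$ requires $|\Delta|>r$. Now apply (3). ∎

## B. Bounds on the BGe Score

The score is $\mathbb P(D\mid G)=\prod_j m(\mathrm{Pa}(j)\cup j)/m(\mathrm{Pa}(j))$, where, for $|Y|=y$,
$$m(Y)=\det(R_Y)^{-(n+y+2)/2}\prod_{l=1}^y\frac{\Gamma((n+l+2)/2)}{\Gamma(1/2)^n\,\Gamma((l+2)/2)} .$$
Write $R_{jj|Q}$ for a Schur complement. Adding $i$ to a parent set $Q$ of $j$, with $|Q|=l$, multiplies the score by
$$\frac{g_l}{\sqrt{R_{ii|Q}R_{jj|Q}}}\Big(\frac{R_{jj|Q}}{R_{jj|Q\cup i}}\Big)^{(n+l+4)/2},\qquad g_l=\frac{\phi(n+l+3)}{\phi(l+3)},$$
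where $\phi(x)=\Gamma((x+1)/2)/\Gamma(x/2)$.

The function $\phi$ is increasing, with $\phi(3)\ge1$ and $\phi(x)\le\sqrt{x/2}$. Thus $1\le g_l\le\sqrt n$. On $\mathcal E$ the Schur complements lie in $[n/2,\,2np^3]$, so the prefactor lies in $[n^{-5},1]$.

Consequently, on $\mathcal E$, enlarging the parent set of $j$ from $Q$ to $Q'$ changes the log score by an amount in
$$\big[\,n\Lambda/2-5|Q'\setminus Q|\log n,\;\;n\Lambda\,\big],\qquad \Lambda=\log\frac{R_{jj|Q}}{R_{jj|Q'}}. \tag{4}$$

**Lemma B.1.** *Let $\omega=(e^\Lambda-1)^{1/2}$, let $\omega^*$ be the same quantity computed from $\Sigma$, and let $\delta=\delta_{|Q'|+1}$. On $\mathcal E$,*
$$\omega\le2(\omega^*+\delta)\qquad\text{and}\qquad\omega^*\le2(\omega+\delta).$$

*Proof.* Regard $\Sigma$ and $R/n$ as inner products on $\mathbb R^{Q'\cup j}$. Let $u$ and $u+v$ be the $\Sigma$-residuals of the $j$th basis vector on $Q'$ and on $Q$. Then $v\in\mathbb R^{Q'}$ and $\|v\|_\Sigma=\omega^*\|u\|_\Sigma$.

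In the $R/n$ inner product, the projection of $u+v$ on $\mathbb R^{Q'}$ has length at most
$$\big(\delta/\sqrt{1-\delta}+\sqrt{1+\delta}\,\omega^*\big)\|u\|_\Sigma .$$
Its squared length is at least $(R_{jj|Q}-R_{jj|Q'})/n$. Since $R_{jj|Q'}/n\ge(1-\delta)\|u\|_\Sigma^2$, we get $\omega\le1.1(\omega^*+\delta)$. For the second bound, exchange the two inner products and replace $\delta$ by $\delta/(1-\delta)$. ∎

**Lemma B.2.** *Let $\Sigma\in\mathcal M(p,r,d)$. For a DAG $F$ with topological order $\pi$, put $H=F\cup G^*_\pi$, $h=|H|-|G^*|$ and $t=|H|-|F|$. On $\mathcal E$,*
$$\log\frac{\mathbb P(D\mid F)}{\mathbb P(D\mid G^*)}\le C_3h\log p+t\,(C_3\log n-c_3nr^2).$$

*Proof.* We first show that every I-MAP $J$ satisfies
$$\mathbb P(D\mid J)\le p^{O(|J|-|G^*|)}\,\mathbb P(D\mid G^*).$$
Take a topological order of $J$, and suppose $j$ has $f_j\ge1$ parents beyond those in the minimal I-MAP of that order. Adding these parents has $\omega^*=0$. By (4) and Lemma B.1, it raises the log score by at most $4n\delta_{d+f_j+1}^2=O(f_j\log p)$.

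We may therefore remove all such parents at the stated cost. If the resulting minimal I-MAP has positive excess, part 1 of Lemma 5.3 gives an equivalent DAG that again has removable parents. Repeating this ends in $[G^*]$, which proves the claim.

Apply the claim to $H$, and then pass from $H$ to $F$. At least $t/d$ and at most $t$ vertices lose a parent. At each of them $\omega^*\ge r$, so
$$\Lambda\ge\tfrac12(r/2-\delta)_+^2\ge r^2/16-\delta^2/2,\qquad\delta=\delta_{d+f_j+1}.$$
Here $f_j$ counts the parents of $j$ in $H$ that are not in $G^*_\pi$, so $\sum_jf_j\le h$. Summing (4) over these vertices completes the proof. ∎

## C. Proofs

We will use one formula twice. For Brownian motion, take four increasing times with successive gaps $x,M,y$. The partial correlation of the two inner values given the two outer values satisfies
$$\rho^2=\frac{xy}{(x+M)(y+M)} . \tag{5}$$

### C.1 Proof of Lemma 4.2

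**First model.** Let $k=L+2=\lfloor1/(10r)\rfloor$. With $y_1,y_2,\epsilon_1,\dots,\epsilon_L$ independent standard Gaussians, put
$$x_1=y_1+y_2+\epsilon_1,\qquad x_t=x_{t-1}+\epsilon_t .$$
The sequence $(y_1,\,y_1+y_2,\,x_1,\dots,x_L)$ is a Gaussian random walk started at zero.

Up to exchanging $y_1$ and $y_2$, every partial correlation other than one between $y_1$ and $y_2$ is a partial correlation of this walk. It vanishes if a conditioning variable lies between the two endpoints. Otherwise (5) applies with $x,y\ge1$, allowing $y=\infty$, and gives $|\rho|\ge1/k$.

The variables $y_1,y_2$ are marginally independent. If $x_t$ is the first conditioning variable, their partial correlation is $-1/(t+1)$. This proves faithfulness and the bound $10r$.

The regression of any variable on any set involves at most three variables: the nearest one on the right, and either the nearest $x_t$ on the left or a subset of $\{y_1,y_2\}$. So (A3) holds with $d=3$. The precision matrix has norm at most $(1+\sqrt2)^2<9$, and the covariance has trace at most $k^2$. Multiplying the covariance by $9$ gives the stated spectrum.

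The class $[G]$ is a single DAG with two topological orders. Let $G^+$ add $y_1\to y_2$. List the $x_t$ so that every prefix is an interval, and then list $y_1,y_2$ in either order. There are $2^L$ such orders. Each has a minimal I-MAP with the skeleton of $G^+$ and no v-structure, which therefore lies in $[G^+]$.

**Second model.** Take variables $y_1,y_2$ and two disjoint sets $U_+,U_-$ of size $m$. For a small absolute constant $\beta>0$, put $s^2=\beta/m$. Give $U_+\cup U_-$ the covariance $I+\mathbf 1\mathbf 1^\top/m$, give $y_1,y_2$ unit variance, and set
$$\operatorname{Cov}(y_1,k)=\pm s\ \ (k\in U_\pm),\qquad\operatorname{Cov}(y_2,k)=s,\qquad\operatorname{Cov}(y_1,y_2)=\beta/2 .$$
This matrix is within $O(\sqrt\beta)$ in norm of one with spectrum $\{1,3\}$. Its spectrum thus lies in $[1/2,4]$, and doubling it gives spectrum in $[1,8]$.

Let $T\subseteq U_+\cup U_-$ contain $t_\pm$ elements of $U_\pm$. Put $q=(1+|T|/m)^{-1}\in[1/3,1]$ and $g=q(t_+-t_-)$, so that $|g|\le m/2$. For distinct $k,l\in(U_+\cup U_-)\setminus T$,
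$$\operatorname{Cov}(k,l\mid T)=q/m,\qquad\operatorname{Cov}(y_2,k\mid T)=sq,$$
$$\operatorname{Cov}(y_1,k\mid T)=s(\pm1-g/m),\qquad\operatorname{Cov}(y_1,y_2\mid T)=s^2(m/2-g).$$

The last quantity vanishes for $T=U_+$. For every other $T$ we have $g\le m(m-1)/(2m-1)\le m/2-1/4$. Further conditioning on $y_1$ or $y_2$ changes the first quantity by $O(\beta/m)$ and the next two by $O(\beta s)$. So for small $\beta$, every partial correlation except $\rho_{y_1y_2|U_+}=0$ has magnitude $\Omega(1/m)$. Take $m=\lfloor c/r\rfloor$ with $c$ small.

The model is faithful to the DAG $G$ with order $U_+,y_1,y_2,U_-$ and all edges except $y_1\to y_2$. Exactly $2(m+1)!\,m!$ of the $(2m+2)!$ orders use the vanishing triple. All the others give a complete DAG, and they are at least $2^m$ times as numerous. ∎

### C.2 Proof of Lemma 4.3

The tests are invariant to scaling, so take the variables in $W$ to be standard. Generate an order by sorting independent uniform times $U_v\in[0,1]$, conditioned on the order of $\Gamma$ lying in $\mathcal S$. Call the law of these times $\mu$, and call an order *good* if $\hat G_\pi$ is as in the lemma. We must bound $\mu(\text{good})$ from below.

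**A tilted law.** Let $u,v$ be the orthonormal vectors obtained from $X_a,X_b$ by Gram–Schmidt. For $k\in W$, put
$$\xi_k=u^\top X_k,\qquad\eta_k=v^\top X_k,\qquad s_k=\operatorname{sign}(\xi_k\eta_k).$$
Let $\psi$ correspond to the correlation $10r$, write $t=U_b$, and set
$$\theta=\frac{n\psi}{|W|\,t(1-t)\,\mathbb E|\xi_k\eta_k|}.$$
For $t\in[1/3,2/3]$ we have $\theta=O(nr/p)$, so $\theta\le1$ when $c$ is small. Given the data, let $\mu_D$ have the following density with respect to $\mu$:
$$6\cdot\mathbf 1\{U_a<U_b,\ \tfrac13\le t\le\tfrac23\}\prod_{k\in W}\big(1+\theta s_k(\mathbf 1\{U_k<t\}-t)\big).$$
For every data set, this density integrates to one and has second moment at most $6e^{O(n^2r^2/p)}$. By Cauchy–Schwarz,
$$\mu(\text{good})\ge\tfrac16\,\mu_D(\text{good})^2\,e^{-O(n^2r^2/p)} .$$
We will show that $\mathbb E\,\mu_D(\text{good})=1-o(1)$. Markov's inequality then gives $\mu_D(\text{good})\ge1/2$ with probability $1-o(1)$. This suffices, since $n^2r^2/p\ge\log p$.

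Work under the joint law of the data and the tilted times. Because $s_k$ is symmetric, this law has three properties:

- The times are independent of $(X_a,X_b)$, which keeps its original law.
- $X_\Gamma$ keeps its original law and is independent of everything else.
- Given the times and $(X_a,X_b)$, the columns in $W$ are independent, each with density at most $2$ relative to the standard Gaussian. Only the coordinates $(\xi_k,\eta_k)$ are tilted.

**The other tests.** Consider a test with an endpoint $k\in W$, and condition on the times and on all other columns. By Lemma A.1, it rejects with probability at most $4p^{-5/2}$.

A null test with an endpoint in $\Gamma$ also obeys part 1 of Lemma A.1, because the conditional law of that column is unchanged.

A non-null test other than the one for $(a,b)$ has both endpoints in $\Gamma$. By rotation invariance of $X_\Gamma$, its law does not depend on the values of the conditioning columns outside $\Gamma$. So part 2 of Lemma A.1 applies.

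A union bound shows that all these tests are correct with probability $1-O(p^{-1/2})$.

**The test for $(a,b)$.** Let $S$ be its conditioning set and $s=|S|$; with probability $1-o(1)$ we have $s\ge2$. Whiten the columns of $S\cap\Gamma$, which preserves their span. Split the columns of $S$ into their $2\times s$ coordinate matrix $Y$ along $u,v$ and their remaining coordinates $Z'$. Given the times, $Z'$ is an $(n-2)\times s$ standard Gaussian matrix independent of $Y$.

By the Woodbury identity, the residuals of $u,v$ on $X_S$ have Gram matrix $M^{-1}$, where
$$M=I+Y(Z'^\top Z')^{-1}Y^\top .$$
The column $X_b$ is proportional to $\psi_0u+v$, with $\psi_0=\psi+O_P(n^{-1/2})$. Therefore
$$\hat\psi_{ab|S}=\frac{\psi_0M_{22}-M_{12}}{\sqrt{\det M}},\qquad\det M\ge1. \tag{6}$$

Given $Y$, the matrix $(M-I)^{-1}$ is Wishart with $n-s$ degrees of freedom and scale $(YY^\top)^{-1}$ (Muirhead, 1982, Theorem 3.2.11). Since $\|YY^\top\|=O_P(p)$,
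$$M=I+\frac{YY^\top}{n-s}+O_P(n^{-1/2}).$$

The tilt does not change the law of $\eta_k^2$, so $(YY^\top)_{22}=s+O_P(\sqrt p)$. Next, condition on $X_a$, $X_b$ and the times outside $W$. The terms $\mathbf 1\{U_k<t\}\xi_k\eta_k$ for $k\in W$ are then independent, with bounded variance and mean
$$\theta\,t(1-t)\,\mathbb E|\xi_k\eta_k|=n\psi/|W| .$$
The columns from $\Gamma$ contribute independent centered terms. Hence $(YY^\top)_{12}=n\psi+O_P(\sqrt p)$.

Both $\psi_0M_{22}$ and $M_{12}$ thus equal $n\psi/(n-s)+O_P(n^{-1/2})$. By (6), $\hat\psi_{ab|S}=O_P(n^{-1/2})$, uniformly in the parameters. The cutoff is at least $\sqrt{5\log p/n}$, so the edge is dropped with probability $1-o(1)$. ∎

### C.3 Proof of Theorem 4.1

Give isolated variables and correlated pairs variance $2$, so that their spectra lie in $[1,3]$.

**Large cutoffs.** Suppose $\tau\ge4r$. Take $\lfloor p/2\rfloor$ independent pairs of correlation $r$, and one isolated variable if $p$ is odd. By (2), detecting one of these edges on $\mathcal E_0$ requires $|\Delta|>r$.

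Fix an order, reveal the columns in that order, and apply (3) at the later endpoint of each pair. After a union bound, the probability that $\mathcal E_0$ holds and some order detects all the edges is at most
$$p!\,\big(2e^{-nr^2/4}\big)^{\lfloor p/2\rfloor}=o(1).$$
So $\nu([G^*])=0$ with probability $1-o(1)$, which proves all three parts in this case.

From now on let $\tau<4r$. If $\hat G_\pi\in[G^*]$, then $\pi$ is a topological order of a member of $[G^*]$, so $e(\pi)=0$. Hence at most $N_0$ orders contribute to $\nu([G^*])$.

**Part 1.** The hypotheses imply $p^{1/3}\le1/r\le p$ and $n\le cp/r$. Let $\Gamma$ be either model of Lemma 4.2. Add an independent pair $\{a,b\}$ with correlation $10r$, and make the remaining variables isolated.

Apply Lemma 4.3, with $\mathcal S$ the orders of $\Gamma$ that give $[G^+]$. Let $F$ be $G^*$ with the extra edge of $G^+$ added and the edge between $a$ and $b$ deleted. With probability $1-o(1)$, at least
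$$N_0\exp(c_1/r-C_2n^2r^2/p)$$
orders have $\hat G_\pi\in[F]$.

Since $|F|=|G^*|$, the penalty cancels. On $\mathcal E$, (4) and Lemma B.1 give $w(F)/w(G^*)\ge n^{-5}e^{-O(nr^2)}$. Using $n\ge p$,
$$\nu([G^*])\le n^5\exp\big(O(n^2r^2/p)-c_1/r\big).$$
Here $n^2r^2/p\le c^2/r$ and $\log n=o(1/r)$. Taking $c$ small proves the claim for all finite $\gamma$, and hence for the limit $\gamma=\infty$.

**Part 2.** Use the same construction with $\Gamma$ empty, so that $F$ is the empty graph. The same calculation gives
$$\nu([G^*])\le\exp\big(O(n^2r^2/p)-\gamma\big)\le e^{-\gamma/2}.$$

**Part 3.** Use a model of Lemma 4.2 together with isolated variables. By Lemma A.1, each fixed order is estimated correctly with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the orders that give $[G^+]$ are estimated correctly. Then (4) gives
$$\nu([G^*])\le2n^5e^{\gamma-c_1/r}\le e^{-c/r}$$
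for small $c$. ∎

### C.4 Proof of Proposition 4.4

Each model consists of isolated vertices, disjoint edges, and at most one copy of the first model of Lemma 4.2. We claim that it has at most $\#[G^*]\,p^{O(h)}$ I-MAPs with $h$ extra edges. For $h=0$ this is clear, so let $h\ge1$.

An I-MAP contains the skeleton of $G^*$, and there are at most $p^{2h}$ choices for its extra directed edges. The orientations of the disjoint edges contribute $\#[G^*]$, and those of the two edges at $y_1,y_2$ contribute $4$.

Any collider $x_{t-1}\to x_t\leftarrow x_{t+1}$ in an I-MAP must be shielded by an extra edge, because $x_{t-1}$ and $x_{t+1}$ are dependent given every set that omits $x_t$. So the path changes direction at most $2h+1$ times and has at most $2p^{2h+1}$ orientations. This proves the claim.

In the notation of Lemma B.2, a DAG $F\notin[G^*]$ has $(h,t)\ne(0,0)$. It is determined by $H$ and the $t$ deleted edges. On $\mathcal E$, the posterior odds against $[G^*]$ are therefore at most
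$$\sum_{(h,t)\ne(0,0)}\exp\Big(-h\big(\gamma-O(\log p)\big)-t\big(c_3nr^2-\gamma-O(\log n)\big)\Big).$$
Since $r\ge1/p$, we have $\log n\le\log(nr^2)+2\log p$. Choosing first $C_1$ and then $C$ large makes the sum $o(1)$. ∎

### C.5 Proof of Lemma 5.2

**At most $d$ vertices lie at each distance from a vertex $v$.** Take any subtree of the skeleton that contains $v$. Let $S$ consist of its vertices, other than $v$, that are leaves or have no outgoing tree edge.

For a leaf $z\ne v$, the tree path from $v$ to $z$ is open given $S\setminus z$. Indeed, its interior non-colliders are not in $S$. Each collider either lies in $S$ or leads, along outgoing tree edges off the path, to a vertex of $S\setminus z$.

By faithfulness, every such leaf is a parent of $v$ in an order that begins with $S$ and then $v$. So there are at most $d$ of them. Now apply this to a breadth-first tree truncated at the given distance.

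**Distances are at most $14/r$.** By faithfulness, the support of $\Sigma^{-1}$ is the moral graph of $G^*$. Take a shortest path of length $L\ge4$ in that graph, and condition on all variables off the path. What remains has a tridiagonal precision matrix with nonzero off-diagonal entries. Up to scales and signs, it is a Brownian motion observed at times $t_0<\dots<t_L$.

For two disjoint closed intervals $J,J'$ with endpoints among these times, (5) can be rewritten as
$$-\log(1-\rho^2)=\int_J\int_{J'}\frac{ds\,dt}{(s-t)^2}. \tag{7}$$
By (A2), this integral is at least $r^2$.

Form four consecutive blocks of $m=\lfloor L/4\rfloor$ increments each. If the second block is at least as long in time as the third, choose blocks one and three. Otherwise choose blocks two and four. For the chosen pair, (5) is at most $1/2$, so (7) is at most $\log2$.

That integral is the sum of the integrals over $m^2$ pairs of increments. Hence $m^2r^2\le\log2$, and $L\le7/r$. Skeleton distances are at most twice moral distances, so a component has at most $1+14d/r\le15d/r$ vertices. ∎

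### C.6 Proof of Lemma 5.3

We use the following facts about essential graphs (Andersson et al., 1997). Chain components are chordal, and all vertices of a chain component have the same parents outside it. The members of the class are obtained by orienting each chain component acyclically and without v-structures.

**Part 1.** Consider the last edge addition in Chickering's sequence from $G^*$ to $G^*_\pi$. It gives a DAG $H_0\in[G^*_\pi]$ and an edge $x\to y$ such that $x$ and $y$ are independent given $\mathrm{Pa}_{H_0}(y)\setminus x$.

Let $B$ be the chain component of $y$. The set $K=\{y\}\cup(\mathrm{Pa}_{H_0}(y)\cap B)$ is a clique. Let $T$ consist of the last vertex of $K$ in $\pi$ together with its ancestors in $G^*_\pi[B]$. Then $K\subseteq T$.

Parent sets in $G^*_\pi[B]$ are cliques. So every proper ancestor of a vertex is its last parent or an ancestor of that parent. By induction, $T$ lies on one directed path. In particular, the orientation of $G^*_\pi[T]$ determines the order of $T$ in $\pi$.

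Order $T$ by maximum cardinality search, starting with $K\setminus y$ and then $y$. In such an order the earlier neighbors of each vertex form a clique (Tarjan & Yannakakis, 1984).

Let $V$ be the connected component of $G^*$ that contains $y$. In the restriction of $\pi$ to $V$, remove $T$ and reinsert it as one block, in its new order, where the first vertex of $B$ stood. Keep the positions of all vertices outside $V$. Call the result $\pi'$, and let $H$ be the skeleton of $G^*_\pi$ oriented by $\pi'$.

Only edges inside $T$ change direction. This is because $T$ is ancestral in $G^*_\pi[B]$ and the outside parents of $B$ precede all of $B$. Thus $H[B]$ has no v-structure, and $H\in[G^*_\pi]$.

Moreover $\mathrm{Pa}_H(y)=\mathrm{Pa}_{H_0}(y)$. So $G^*_{\pi'}$ is a subgraph of $H$ that omits $x\to y$, and $e(\pi')<e(\pi)$.

**Part 2.** Fix one such $\pi'$ for each $\pi$, and suppose $e(\pi)=e$ and $e(\pi')=e'$. We can recover $\pi$ from $\pi'$ and the following data:

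- the component $V$, with at most $p$ choices;
- the set $T$ and its former positions within $V$, with at most $4^\kappa$ choices;
- the edges of $H$ outside $G^*_{\pi'}$, with at most $p^{2(e-e')}$ choices;
- the former directions of the edges inside $T$, with at most $2^{d\kappa}$ choices.

With $M=p^32^{(d+2)\kappa}$, this gives $N_e\le\sum_{e'<e}M^{e-e'}N_{e'}$ for $e\ge1$. Induction yields $N_e\le(2M)^eN_0$. ∎

### C.7 Proof of Theorem 5.1

Here $\tau=r/2$, so every cutoff lies in $[0.5r,0.6r]$. Split the error in (2) as
$$\Delta=\zeta^\top\varepsilon/n+\Delta_2,\qquad\Delta_2=e_1^\top(A^{-1}-I)Z^\top\varepsilon/n .$$
The residuals $\zeta$ and $\varepsilon$ are uncorrelated, and by (A3) they involve at most $2d+2$ variables in total. So on $\mathcal E$ the first term is at most $\delta_{2d+2}\le r/8$ in magnitude, for all triples at once. By (2), a test can then be wrong only if $|\Delta_2|>r/8$.

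We have two bounds on $\Delta_2$. On $\mathcal E$, for all triples,
$$|\Delta_2|\le2\delta_p^2=O(p/n). \tag{8}$$
Also, given $Z$ with $\|A-I\|\le\delta_p$, the variable $\Delta_2$ is a centered Gaussian with variance
$$e_1^\top(I-A)^2A^{-1}e_1/n\le2\delta_p^2/n=O(p/n^2). \tag{9}$$
If $n\ge Cp/r$, then (8) shows that every test is correct on $\mathcal E$. This proves the last statement of the theorem.

Fix an order $\pi$. Call a vertex $j$ *bad* if the whitened sample covariance of its predecessors satisfies $\|A-I\|\le\delta_p$ and some test for a parent of $j$ has $|\Delta_2|>r/8$. By (9), given the columns that precede $j$, this has probability at most
$$q:=2p\exp(-cn^2r^2/p).$$

Let $b(\pi)$ count the bad vertices. On $\mathcal E$, all other vertices receive their correct parents, so $\hat G_\pi$ omits at most $d\,b(\pi)$ edges of $G^*_\pi$. Apply Lemma B.2 with $F=\hat G_\pi$, noting that $h\ge e(\pi)$. For finite $\gamma\ge\gamma_0$, on $\mathcal E$,
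$$\frac{w(\hat G_\pi)}{w(G^*)}\le e^{-\gamma e(\pi)/2}K^{b(\pi)},\qquad K=e^{d(\gamma+C_3\log n)}. \tag{10}$$
Lemmas 5.2 and 5.3, with the choice of $\gamma_0$, give
$$\sum_{e\ge1}N_e\exp(-\gamma e/2)\le N_0/p. \tag{11}$$

Let $\Xi$ be the sum of the right side of (10) over the orders with $b(\pi)\ge1$. If $\gamma\ge p$, then $n\ge Cp/r$, and (8) gives $\Xi=0$ on $\mathcal E$.

Suppose instead that $\gamma<p$. Then $n^2r^2/p\ge C^2\gamma$. Also $n^2r^2/p\ge C(n/p)\log p\ge C\log n$. For large $C$ it follows that $pqK\le p^{-2}$. Revealing the columns in the order $\pi$ gives $\mathbb EK^{b(\pi)}\le(1+qK)^p$. Since $K\ge2$,
$$\mathbb E\big[K^{b(\pi)}\mathbf 1\{b(\pi)\ge1\}\big]\le2\big((1+qK)^p-1\big)\le4p^{-2}.$$
With (11), this gives $\mathbb E\,\Xi\le8N_0p^{-2}$.

In both cases, with probability at least $1-9/p$, the event $\mathcal E$ holds and $\Xi\le N_0/p$. Then at least $N_0(1-1/p)$ orders have $e(\pi)=b(\pi)=0$, and each of them outputs a member of $[G^*]$. By (10) and (11), all other orders have total weight at most $2N_0w(G^*)/p$. Hence $\nu([G^*])\ge1-3/p$.

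For $\gamma\ge p$ this holds on the single event $\mathcal E$, so it passes to the limit $\gamma=\infty$. ∎

### C.8 Proof of Theorem 3.2

Theorem 5.1 gives the upper bound on $N(\gamma)$. For $N_{\rm opt}$, take $\gamma=\gamma_0$ and use $\sqrt{p\log p}/r\le n_1$.

For the lower bounds, $n\ge p+2$ holds by definition. Next consider the $\binom p2$ models with a single edge, of correlation $r$. Each has Kullback–Leibler divergence at most $r^2$ per observation from the independent model. A draw from $\nu$ is an estimator of the edge. By Fano's inequality, its average success probability is at most
$$\frac{nr^2+\log2}{\log\binom p2}.$$
So both $N(\gamma)$ and $N_{\rm opt}$ are $\Omega(n_1)$.

If the third term of the claimed rate is at most a large constant times $n_1$, we are done. Otherwise, part 1 or part 2 of Theorem 4.1 gives failure at a sample size proportional to that term, for $N_{\rm opt}$ and $N(\gamma)$ respectively. ∎
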